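# Universal Feature Extraction from Marginal Models

Claude

*Autonomous unpublished manuscript*

The Fisher kernel turns a fitted model of the marginal distribution into features in which the class posterior is linear. Its theory requires a smooth model whose tangent space is aligned with the unknown class distributions. We show that every model of finite entropy has a kernel that does the same job, up to an explicit error. If the model is covered by $e^H$ Hellinger balls of radius $\epsilon$, each of its members can be given $O(H)$ features with the following property. For any two class distributions, the features of every $\epsilon$-accurate fit represent the posterior linearly within error $\lambda$, except for a fraction of the class priors of order

$$\min\left\{1,\ \frac{\epsilon\sqrt H}{\lambda^2},\ \frac{\epsilon H\log(1/\epsilon)}{\lambda}\right\}.$$

No parameterization, smoothness, or latent structure is assumed. A lower bound shows that all exponents in this expression are optimal, and it reveals a threshold at $H=\epsilon^{-2}$. As a consequence, we obtain finite-sample learning curves for a closed-form two-step estimator in arbitrary models, including nonparametric ones.

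## 1 Introduction

The Fisher kernel (Jaakkola & Haussler, 1999) brings unlabeled data into classification in two steps. First, a model $q(x\mid\theta)$ of the marginal distribution is fitted. Then a linear classifier is trained on the Fisher score,

$$f_{\hat\theta}(x)=\nabla_\theta\log q(x\mid\hat\theta). \tag{1.1}$$

The features are few, and they are fixed before any label is seen.

Tsuda, Akaho, Kawanabe, and Müller (2004) explained why this can work. As the class prior varies, the marginal distribution moves along a segment, which they call the core model. If the tangent space of the model at the true marginal contains the direction of this segment, the posterior is linear in the Fisher score. Under this realizability condition they derived learning curves for regular parametric models. As their ultimate goal they named a "universal statistical theory of feature extraction from marginal models."

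Later work has widened the scope of the two-step analysis. Tinati and Tu (2026) develop its asymptotics for representations that are identified only up to a symmetry. Ge, Tang, Fan, and Jin (2023) treat abstract latent variable models of finite entropy, under the assumption that a good marginal fit is informative about the labels. In these theories the model comes with its features. They do not ask whether a general model has good features at all.

There are two reasons for doubt. First, differentiation can fail even for a smooth model with one parameter. On $\{\pm1\}^3$ with the uniform measure, the densities

$$q(x\mid\theta)=1+\tfrac12\theta x_1+\epsilon x_2\cos(\theta/\epsilon^2)+\epsilon x_3\sin(\theta/\epsilon^2),\qquad \theta\in[0,1],$$

fit the whole core model $1+\alpha x_1/2$ within $O(\epsilon)$, but their scores are dominated by the irrelevant variables $x_2,x_3$. Second, a model of entropy $H$ can contain exponentially many orthogonal core models through a single density, and no small linear space serves them all. Obstructions of this kind are familiar for fixed kernels (Ben-David, Eiron, & Simon, 2002).

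This article shows that the first difficulty is avoided by a different choice of features, and that the second affects only a few class priors. We also determine how few, in the minimax sense. To discard a small set of priors is to regard the prior as chosen independently of the class distributions. This is the independence principle by which Schölkopf et al. (2012) explain the usefulness of unlabeled data when labels cause inputs.

Geometrically, we attach an approximate tangent space to each point of an arbitrary finite set. Tangent fields of nonsmooth sets were introduced by Alberti, Csörnyei, and Preiss (2005). The closest results we know are the box estimate of Guth (2010), whose constant depends on the ambient dimension, and the coarse tangent fields of David, Eriksson-Bique, and Schul (2025), which require a doubling condition at all scales. Our bounds depend only on the entropy at one scale.

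We borrow two ideas from this area. One is the polynomial method with multiplicities (Dvir, 2009; Guth, 2010; Dvir, Kopparty, Saraf, & Sudan, 2013). The other is to test curves against a convex potential obtained from optimal transport, as in Serre (2018) and in recent work on curved Kakeya inequalities ("Endpoint curved," 2026).

Section 2 states the realizability theorems, and section 3 proves them. Section 4 gives the generalization errors and the lower bound.

## 2 Approximate Realizability

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$ for which $L^2=L^2(\mu)$ is separable. We write $\|\cdot\|$ for its norm, $\|\cdot\|_q$ for the norm of $L^2(q\,d\mu)$, and $h(p,q)=\|\sqrt p-\sqrt q\|$ for the Hellinger distance. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**2.1 Feature Extractors.** A model is any set $\mathcal Q$ of densities. It has *entropy at most $H$ at resolution $\epsilon$* if it is covered by at most $e^H$ closed Hellinger balls of radius $\epsilon$. Throughout, $H\ge1$ and $0<\epsilon\le1/2$.

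An *extractor with $k$ features* assigns to each $q\in\mathcal Q$ a map $f_q:\mathcal X\to\mathbb R^k$ that is square integrable under $q$. It knows the model, but nothing about the classes.

Let $p_+,p_-$ be arbitrary class densities and $\alpha\in(0,1)$ the prior probability of $y=+1$. The marginal, the posterior, and the regression function are

$$p_\alpha=\alpha p_++(1-\alpha)p_-,\qquad P_\alpha=\frac{\alpha p_+}{p_\alpha},\qquad g_\alpha=2P_\alpha-1.$$

We put $P_\alpha=\alpha$ where $p_\alpha=0$. Define the *realizability gap* and its worst case over all $\tau$-accurate fits by

$$\Delta(q,\alpha)=\min_{w,w_0}\|w^\top f_q+w_0-g_\alpha\|_q, \tag{2.1}$$

$$\Delta_\tau(\alpha)=\sup\{\Delta(q,\alpha): q\in\mathcal Q,\ h(q,p_\alpha)\le\tau\}, \tag{2.2}$$

with $\sup\emptyset=0$. Realizability in the sense of Tsuda et al. (2004) is the case $\Delta(p_\alpha,\alpha)=0$. A small value of $\Delta_\tau(\alpha)$ means that any member of the model that fits the marginal has good features, however it was found.

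We require $q\mapsto f_q\sqrt q$ to be Borel measurable. Integrals of suprema are upper integrals, and $\operatorname{meas}$ denotes outer Lebesgue measure.

**2.2 Universal Realizability.** Let $\mathcal Q$ be any model with entropy at most $H$ at resolution $\epsilon$.

**Theorem 1.** *For each $0<\tau\le\epsilon$, there is an extractor with at most $CH$ features such that, for all densities $p_+,p_-$,*

$$\int_0^1\Delta_\tau(\alpha)^2\,d\alpha\le C\big(\epsilon+\tau\sqrt H\big). \tag{2.3}$$

**Theorem 2.** *There is an extractor with at most $8\lceil H\rceil$ features such that, for all densities $p_+,p_-$,*

$$\int_0^1\Delta_\epsilon(\alpha)\,d\alpha\le CH\epsilon\log(1/\epsilon). \tag{2.4}$$

Take $\tau=\epsilon$ and concatenate the two feature vectors. By Markov's inequality, a single extractor with $CH$ features satisfies

$$\operatorname{meas}\{\alpha:\Delta_\epsilon(\alpha)>\lambda\}\le C\min\left\{1,\ \frac{\epsilon\sqrt H}{\lambda^2},\ \frac{\epsilon H\log(1/\epsilon)}{\lambda}\right\} \tag{2.5}$$

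for all $p_+,p_-$ and all $\lambda>0$. Theorem 4 will show that each term is needed.

**2.3 Reduction to Tangent Spaces.** Parameterize the core model by

$$\alpha=\frac{e^t}{1+e^t},\qquad \gamma(t)=\sqrt{p_\alpha}\in L^2.$$

Since $d\alpha\le e^{-|t|}dt$, it suffices to prove equations 2.3 and 2.4 with the integral taken in $t$ over an arbitrary interval $I$ of length $1/4$.

A subspace $V\subset L^2$ spanned by $u_1,\dots,u_k$ defines the features $f_q=(u_1,\dots,u_k)^\top/\sqrt q$, set to zero where $q=0$. The Fisher score is the case in which $V$ is the tangent space of $\theta\mapsto\sqrt{q(\cdot\mid\theta)}$.

**Lemma 1.** *The following hold for all $p_+,p_-$.*

1. *$\|\gamma'\|\le C$ and $\|\gamma''\|\le C$.*
2. *There is a polynomial curve $\tilde\gamma$ in $L^2$ of degree at most $C\log(1/\epsilon)$ with $\|\tilde\gamma-\gamma\|\le\epsilon$ and $\|\tilde\gamma'-\gamma'\|\le\epsilon$ on $I$.*
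3. *The features defined by $V$ satisfy $\Delta(q,\alpha)\le4\operatorname{dist}(\gamma'(t),V)+2h(q,p_\alpha)$.*

**Proof.** We have

$$\gamma(t+\zeta)=\gamma(t)\,\frac{\sqrt{1+P_\alpha(e^\zeta-1)}}{\sqrt{1+\alpha(e^\zeta-1)}}.$$

For complex $|\zeta|\le1/2$ we have $|e^\zeta-1|<2/3$, so the fraction is analytic and bounded by 3. By Cauchy's estimate, the $j$th Taylor coefficient of $\gamma$ at any $t$ has norm at most $3\cdot2^j$. This gives part 1. Truncating the series at the center of $I$ gives part 2.

Differentiation at $\zeta=0$ gives $4\gamma'=(g_\alpha-w_0)\sqrt{p_\alpha}$, where $w_0=2\alpha-1$ and $|g_\alpha-w_0|\le2$. Thus, for $u\in V$,

$$\|4u/\sqrt q+w_0-g_\alpha\|_q\le\|4u-(g_\alpha-w_0)\sqrt q\|\le4\|u-\gamma'\|+2h(q,p_\alpha).\qquad\square$$

Both constructions select their subspaces by the classical maximal volume argument. Call $v_1,\dots,v_K$ *$\eta$-independent* if each has distance greater than $\eta$ from the span of the others.

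**Lemma 2.** *Let $\rho:L^2\to[0,\infty]$ be positively homogeneous, with $\rho(v)\ge\epsilon\|v\|$. Suppose that $W=\{\rho<1\}$ contains no $\eta$-independent $K$-tuple. Then some subspace $V$ of dimension less than $K$ satisfies $\operatorname{dist}(v,V)\le2\eta\rho(v)$ for all $v$.*

**Proof.** By homogeneity, it suffices to find $V$ within distance $2\eta$ of every point of $W$. If $W$ spans fewer than $K$ dimensions, take its span. Otherwise, since $W$ is bounded, we can choose a $K$-tuple in $W$ whose parallelepiped has at least half the supremal volume. One of its vectors is within $\eta$ of the span $V$ of the others. Replacing that vector by any $v\in W$ at most doubles the volume, so $\operatorname{dist}(v,V)\le2\eta$. $\square$

## 3 Construction of the Features

Let $S=\{s_1,\dots,s_N\}$, with $N\le e^H$, be the set of square roots of the centers of the covering balls. Each construction defines a cost for moving through $L^2$. Traveling along a core model has small total cost, whereas near $S$ all but $O(H)$ directions are expensive. The inexpensive directions become the features.

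**3.1 Features from Optimal Transport.** Here the cost is the Hessian of a convex function. Put

$$\sigma=20\tau+\epsilon/\sqrt H,\qquad \Omega=\{u\in L^2:\operatorname{dist}(u,S)<4\epsilon\}.$$

**Lemma 3.** *There is a smooth convex function $\Phi$ on $L^2$ with $\|\nabla\Phi\|\le C\sigma\sqrt H$ on $\Omega$ and the following property. For every $a\in\Omega$, there is a subspace $V_a$ of dimension at most $CH$ such that*

$$\operatorname{dist}(v,V_a)^2\le C\big(\epsilon^2\|v\|^2+\langle v,\nabla^2\Phi(u)v\rangle\big) \tag{3.1}$$

*for all $v$ and all $u$ with $\|u-a\|\le2\tau$.*

**Proof.** Let $Z$ be a standard gaussian vector in $\mathcal E=\operatorname{span}S$. We first choose penalties $\kappa_1,\dots,\kappa_N$ so that the cells

$$A_j=\{\xi\in\mathcal E:\langle\xi,s_i-s_j\rangle\le\kappa_i-\kappa_j\text{ for all }i\}$$

satisfy $\Pr(2\sigma Z\in A_j)=1/N$. This is a semidiscrete transport problem (Aurenhammer, Hoffmann, & Aronov, 1998). To solve it, minimize $\mathbb E\max_j(\langle2\sigma Z,s_j\rangle-\kappa_j)$ subject to $\sum_j\kappa_j=0$. The objective is at least $-\min_j\kappa_j$, so a minimum exists. Ties have probability zero, so its partial derivatives are $-\Pr(2\sigma Z\in A_j)$, and these are equal at the minimum.

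The variable $X_j=\operatorname{dist}(2\sigma Z,A_j)$ is a $2\sigma$-Lipschitz function of $Z$. Gaussian concentration gives $1/N\le\exp(-(\mathbb EX_j)^2/8\sigma^2)$, and the gaussian Poincaré inequality gives $\operatorname{Var}X_j\le4\sigma^2$. Hence

$$\mathbb EX_j^2\le12\sigma^2H. \tag{3.2}$$

Next, for a probability vector $\theta$, write $s_\theta=\sum_i\theta_is_i$, and consider the penalized fit

$$\phi(z)=\min_\theta\Big\{\tfrac12\|z-s_\theta\|^2+\theta^\top\kappa\Big\}. \tag{3.3}$$

This is the Moreau envelope of a convex function. Therefore $\phi$ is convex, the optimal point $T(z)=s_\theta$ is unique and 1-Lipschitz in $z$, and $\nabla\phi(z)=z-T(z)$. Moreover, $T(z)$ depends only on the projection of $z$ onto $\mathcal E$.

An optimal $\theta$ with support $J$ is also optimal among all real vectors that are supported in $J$ and sum to one. Thus $T$ agrees at each point with one of finitely many affine maps. Their linear parts are the orthogonal projections onto the spaces $\operatorname{span}\{s_i-s_l:i,l\in J\}$. It follows that the derivative of $T$ is almost everywhere the orthogonal projection onto a subspace $U(z)$, a tangent space of the fit in its active weights.

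Define $\Phi(u)=\mathbb E\phi(u+\sigma Z)$. This function is convex. It is smooth because $\phi$ is the sum of a function on $\mathcal E$ and a quadratic on $\mathcal E^\perp$. Its Hessian satisfies

$$\langle v,\nabla^2\Phi(u)v\rangle=\mathbb E\operatorname{dist}(v,U(u+\sigma Z))^2. \tag{3.4}$$

We now bound $\nabla\Phi$ and $\dim U$ together. Write $u\in\Omega$ as $s_j+e$ with $\|e\|<4\epsilon$, and let

$$\begin{aligned}\Psi(\xi)&=\tfrac12\|\xi\|^2+\kappa_j-\phi(s_j+\xi)\\&=\max_\theta\Big\{\langle\xi,s_\theta-s_j\rangle-\tfrac12\|s_\theta-s_j\|^2-(\theta^\top\kappa-\kappa_j)\Big\}.\end{aligned}$$

The second expression shows that $\Psi$ is convex and that $0\le\Psi(\xi)\le\frac12\operatorname{dist}(\xi,A_j)^2$. Its gradient $T(s_j+\xi)-s_j$ is 1-Lipschitz, so nonnegativity implies $\Psi\ge\frac12\|\nabla\Psi\|^2$. By convexity,

$$\Psi(e+\sigma Z)+\langle\nabla\Psi(e+\sigma Z),\sigma Z\rangle\le\Psi(e+2\sigma Z).$$

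Take expectations, and use gaussian integration by parts (Stein, 1981) and equation 3.2. This gives

$$\tfrac12\mathbb E\|T(u+\sigma Z)-s_j\|^2+\sigma^2\,\mathbb E\dim U(u+\sigma Z)\le\|e\|^2+12\sigma^2H\le28\sigma^2H. \tag{3.5}$$

In particular, $\|\nabla\Phi(u)\|=\|u-\mathbb ET(u+\sigma Z)\|\le C\sigma\sqrt H$.

Finally, fix $a\in\Omega$, put $K=\lceil224H\rceil$, and let

$$\rho(v)=\epsilon\|v\|+\inf_{\|u-a\|\le2\tau}\langle v,\nabla^2\Phi(u)v\rangle^{1/2}.$$

If $\|u-a\|\le2\tau$, the laws of $U(u+\sigma Z)$ and $U=U(a+\sigma Z)$ differ by at most $\tau/\sigma\le1/20$ in total variation. By equation 3.4, $\rho(v)<1$ therefore implies

$$\Pr(\operatorname{dist}(v,U)>4)\le\tfrac1{16}+\tfrac1{20}<\tfrac18.$$

Suppose that $v_1,\dots,v_K\in\{\rho<1\}$ are 8-independent. With probability at least $3/4$, at least half of them are within distance 4 of $U$. By equation 3.5, $\dim U\le K/4$ with probability at least $1/2$. Fix an outcome in which both events occur.

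Let $Y$ be the span of the $K'\ge K/2$ vectors that are within distance 4 of $U$, and let $v_i^*$ be their dual basis in $Y$. Then $\|v_i^*\|<1/8$. Writing $\mathsf P$ for orthogonal projections, we obtain the contradiction

$$\frac{K'}2\le K'-\dim U\le\operatorname{tr}(\mathsf P_{U^\perp}\mathsf P_Y)=\sum_i\langle\mathsf P_{U^\perp}v_i,v_i^*\rangle<\frac{K'}2.$$

Lemma 2 now supplies $V_a$. $\square$

**Proof of Theorem 1.** Fix a dense sequence in $\{\sqrt q:q\in\mathcal Q\}$. Give $q$ the features defined by $V_a$, where $a$ is the first term within $\tau$ of $\sqrt q$. If $h(q,p_\alpha)\le\tau$, then $\gamma(t)\in\Omega$ and $\|\gamma(t)-a\|\le2\tau$. Lemmas 1 and 3 give

$$\Delta_\tau(\alpha)^2\le C\epsilon^2+C\,\mathbf 1_\Omega(\gamma)\,\langle\gamma',\nabla^2\Phi(\gamma)\gamma'\rangle. \tag{3.6}$$

Let $G=C\sigma\sqrt H$ bound $\|\nabla\Phi\|$ on $\Omega$, and let $\tilde\Phi$ be the supremum of the tangent planes of $\Phi$ at the points of $\Omega$. Then $\tilde\Phi$ is $G$-Lipschitz and equals $\Phi$ on $\Omega$. With $t_0\in I$ and $C_1=\sup\|\gamma''\|$, put

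$$\psi(t)=\tilde\Phi(\gamma(t))+\tfrac12C_1G(t-t_0)^2.$$

This is a supremum of convex functions of $t$, and its slopes on $I$ are bounded by $CG$. Hence $\psi''$ is a nonnegative measure of mass at most $CG$ on $I$. On the open set where $\gamma\in\Omega$, we have $\psi''\ge\langle\gamma',\nabla^2\Phi(\gamma)\gamma'\rangle$. Integrating equation 3.6 over $I$ gives the bound $C(\epsilon^2+G)\le C(\epsilon+\tau\sqrt H)$. $\square$

**3.2 Features from Polynomials.** Here the cost is the rate of change of the argument of a complex polynomial. In this section,

$$d=\lceil H\rceil,\qquad K=8d,\qquad \sigma=30\epsilon\sqrt d.$$

Identify $\mathbb C^d$ with $\mathbb R^{2d}$. A dot denotes the real inner product, and $(\cdot,\cdot)$ denotes the Hermitian one.

Let $\Pi:L^2\to\mathbb R^{2d}$ be a gaussian random projection. That is, its coordinates are independent centered gaussian processes with covariance $\langle u,v\rangle$. Each argument below uses $\Pi$ only on a fixed finite-dimensional subspace, where it is an ordinary gaussian matrix.

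**Lemma 4.** *Let $v_1,\dots,v_K$ be $\eta$-independent. With probability at least $3/4$, every unit vector $e\in\mathbb R^{2d}$ satisfies $|e\cdot\Pi v_i|>\eta/512$ for more than $K/2$ indices $i$.*

We prove this in appendix A.

Given $\Pi$, choose a nonzero complex polynomial $F$ on $\mathbb C^d$ of degree at most $10d$ that vanishes to order at least $d$ at each $\Pi s_j$. It exists because the number of linear conditions is smaller than the number of coefficients:

$$N\binom{2d-1}{d}\le(4e)^d<11^d\le\binom{11d}{d}.$$

Gaussian elimination makes the choice measurable. Off the zero set of $F$, let $\omega=\nabla\arg F\in\mathbb R^{2d}$. With $Z$ an independent standard gaussian vector in $\mathbb R^{2d}$, define

$$\nu(u,v)=\mathbb E\,\big|\omega(\Pi u+\sigma Z)\cdot\Pi v\big|\in[0,\infty]. \tag{3.7}$$

**Lemma 5.** *Every polynomial curve $\tilde\gamma$ of degree $r$ satisfies*

$$\int_{\mathbb R}\nu(\tilde\gamma,\tilde\gamma')\,dt\le10\pi rd. \tag{3.8}$$

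*For each $s\in S$, there is a subspace $V_s$ of dimension less than $K$ such that*

$$\operatorname{dist}(v,V_s)\le C\epsilon\big(\|v\|+\nu(u,v)\big) \tag{3.9}$$

*for all $v$ and all $u$ with $\|u-s\|\le3\epsilon$.*

**Proof.** Almost surely, $t\mapsto F(\Pi\tilde\gamma(t)+\sigma Z)$ is a nonzero complex polynomial of degree at most $10rd$. Each of its linear factors contributes at most $\pi$ to the integral of the absolute derivative of its argument. Taking expectations proves equation 3.8.

For the second claim, let

$$\rho(v)=\epsilon\|v\|+\epsilon\inf_{\|u-s\|\le3\epsilon}\nu(u,v).$$

Suppose that $v_1,\dots,v_K\in\{\rho<1\}$ are $\eta$-independent. By lemma 2, it suffices to bound $\eta$ by an absolute constant. Choose $e_i\in L^2$ with $\|e_i\|\le3\epsilon$ and $\epsilon\nu(s+e_i,v_i)<1$.

Call $i$ *good* if $|\Pi e_i|^2+|(Z,\Pi e_i)|^2\le\sigma^2$. The left side has mean $6d\|e_i\|^2\le\sigma^2/16$. Hence at least $3K/4$ indices are good with probability at least $3/4$. Let $\mathcal G$ be the event that this happens, that the conclusion of lemma 4 holds, and that $|Z|\le3\sqrt d$. Then

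$$\Pr(\mathcal G)\ge1-\tfrac14-\tfrac14-\tfrac29>\tfrac14.$$

Write $\omega_0=\omega(\Pi s+\sigma Z)$. Shifting the mean of $Z$ gives

$$\nu(s+e_i,v_i)=\mathbb E\left[\exp\left(\frac{Z\cdot\Pi e_i}{\sigma}-\frac{|\Pi e_i|^2}{2\sigma^2}\right)|\omega_0\cdot\Pi v_i|\right].$$

The exponential is at least $e^{-3/2}$ when $i$ is good. On $\mathcal G$, at least $K/4$ good indices also satisfy $|\omega_0\cdot\Pi v_i|\ge\eta|\omega_0|/512$. Summing over $i$, we obtain

$$K/\epsilon>cK\eta\,\mathbb E\big[|\omega_0|\mathbf 1_{\mathcal G}\big]. \tag{3.10}$$

The polynomial $\zeta\mapsto F(\Pi s+\sigma\zeta Z)$ has a zero of order at least $d$ at the origin. Almost surely it has no zero on the unit circle, since for almost every direction of $Z$ only finitely many values of $|Z|$ produce one. By the argument principle,

$$d\le\frac{\sigma|Z|}{2\pi}\int_0^{2\pi}\big|\omega(\Pi s+\sigma e^{\mathrm i\theta}Z)\big|\,d\theta.$$

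Both $\mathcal G$ and the law of $Z$ are invariant under $Z\mapsto e^{\mathrm i\theta}Z$. Therefore

$$\mathbb E\big[|\omega_0|\mathbf 1_{\mathcal G}\big]\ge\frac{d\,\Pr(\mathcal G)}{3\sigma\sqrt d}\ge\frac1{360\epsilon}.$$

Together with equation 3.10, this gives $\eta\le C$. $\square$

**Proof of Theorem 2.** Give $q$ the features defined by $V_s$, where $s$ is the first point of $S$ within $\epsilon$ of $\sqrt q$. Let $\tilde\gamma$ be the curve of lemma 1. If $t\in I$ and $h(q,p_\alpha)\le\epsilon$, then $\|\tilde\gamma(t)-s\|\le3\epsilon$. Lemma 1 and equation 3.9 give

$$\Delta_\epsilon(\alpha)\le C\epsilon\big(1+\nu(\tilde\gamma(t),\tilde\gamma'(t))\big).$$

Integrate over $I$ and apply equation 3.8 with $r\le C\log(1/\epsilon)$. $\square$

## 4 Generalization Errors

We measure the generalization error of a predictor $\hat g$ by its excess squared loss,

$$R(\hat g)=\|\hat g-g_\alpha\|_{p_\alpha}^2.$$

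The error probability of the classifier $\operatorname{sign}\hat g$ exceeds the Bayes error by at most $\sqrt{R(\hat g)}$.

**4.1 A Closed-Form Two-Step Estimator.** In the first step, $q\in\mathcal Q$ is fitted to unlabeled data by any method. Let $\varphi$ be a vector whose entries form an orthonormal basis, under $q$, of the span of $1$ and the features $f_q$. Set $\varphi=0$ where $q=0$. The kernel $\varphi(x)^\top\varphi(x')$ is the counterpart of the Fisher kernel normalized by the inverse information matrix.

In the second step, $n$ independent labeled samples give

$$\hat w=\frac1n\sum_{i=1}^ny_i\varphi(x_i)\,\mathbf 1\{|\varphi(x_i)|\le1/\tau\}. \tag{4.1}$$

The predictor $\hat g$ is $\hat w^\top\varphi$, truncated to $[-1,1]$.

**Theorem 3.** *For any extractor with $k$ features and any $q$ with $h(q,p_\alpha)\le\tau$, the expectation over the labeled samples satisfies*

$$\mathbb ER(\hat g)\le2\Delta(q,\alpha)^2+\frac{8(k+1)}n+40(k+1)\tau^2. \tag{4.2}$$

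*In particular, the following hold for every model of entropy at most $H$ at resolution $\epsilon$ and all $p_+,p_-$.*

1. *Use the extractor of theorem 2, with $\tau=\epsilon$, and let $0<\delta<1$. For all $\alpha$ outside a set of measure at most $\delta$, every $\epsilon$-accurate fit gives*

$$\mathbb ER(\hat g)\le C\left(\frac Hn+\frac{H^2\epsilon^2\log^2(1/\epsilon)}{\delta^2}\right). \tag{4.3}$$

2. *With the extractor of theorem 1,*

$$\int_0^1\sup_{q\in\mathcal Q:\,h(q,p_\alpha)\le\tau}\mathbb ER(\hat g)\,d\alpha\le C\left(\frac Hn+\epsilon+\tau\sqrt H\right). \tag{4.4}$$

We prove this in appendix B.

**4.2 Minimax Lower Bound.** We next ask whether another extractor could improve on equation 2.5. It cannot do so by a power of any parameter, even if it has more features and the model contains the entire core model.

**Theorem 4.** *Put $L=\log(H/\epsilon)$, and assume $H\ge CL$ and $0<\lambda\le c$. There is a model $\mathcal Q$ on a finite domain, with entropy at most $H$ at resolution $\epsilon$, that has the following property. For every extractor with $k\le HL$ features, there are $p_+,p_-$ such that $p_\alpha\in\mathcal Q$ for all $\alpha$ and*

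$$\operatorname{meas}\{\alpha:\Delta_\epsilon(\alpha)>\lambda\}\ge c\min\left\{1,\ \frac{\epsilon\sqrt H}{\Lambda\lambda^2},\ \frac{\epsilon H}{L\lambda}\right\}, \tag{4.5}$$

*where $\Lambda=\exp(C\sqrt{L\log L})$.*

We prove this in appendix C.

To compare the two bounds, let $H=\epsilon^{-a}$ and $\lambda=c\epsilon^b$, with $a>0$ and $b\ge0$ fixed, and let $\epsilon\to0$. Then $\Lambda=\epsilon^{-o(1)}$. With $CH$ features, the minimax fraction of priors whose gap exceeds $\lambda$ is therefore

$$\epsilon^{\max\{0,\ 1-a/2-2b,\ 1-a-b\}+o(1)}. \tag{4.6}$$

In particular, there is a threshold at $a=2$. Below it, every model has an extractor whose gap $\Delta_\epsilon$ tends to zero in mean square. Above it, some models leave a constant gap at a constant fraction of the priors, whatever the extractor. Theorem 1 shows how to proceed in that case. The number of features can stay at $CH$ if the marginal is fitted to an accuracy $\tau\ll H^{-1/2}$.

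**4.3 Amount of Unlabeled Data.** For the first step we use a standard result (Baraud & Birgé, 2018). Given $N$ densities $q_j$ and $m$ independent samples from an arbitrary density $p$, there is an estimator $\hat q$ among the $q_j$ such that, for each $\xi\ge1$,

$$h(\hat q,p)\le C\min_jh(q_j,p)+C\sqrt{\frac{\log N+\xi}m} \tag{4.7}$$

with probability at least $1-e^{-\xi}$. We apply it to a net chosen inside $\mathcal Q$.

First, suppose that the entropy is at most $d\log(1/\epsilon)$ at every resolution. This holds, for some $d$, for every family that is Hölder continuous in Hellinger distance on a bounded finite-dimensional parameter set. Take $m$ large and $\epsilon=C\sqrt{d\log m/m}$. Outside a set of priors of measure $\delta$, whenever $p_\alpha$ is within $\sqrt{d/m}$ of $\mathcal Q$, equation 4.3 gives

$$\mathbb ER(\hat g)\le C\left(\frac{d\log m}n+\frac{d^3\log^5m}{\delta^2m}\right) \tag{4.8}$$

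with probability at least $1-1/m$ over the unlabeled data. Up to logarithms, this is the $1/n+1/m$ behavior of the regular theory, obtained without derivatives or a tangent condition.

Second, let $\mathcal Q$ be any totally bounded model, and consider the priors for which $p_\alpha\in\mathcal Q$. By equation 4.7, finitely many unlabeled samples give the accuracy $\tau=\epsilon/\sqrt H$ with probability at least $1-\epsilon$. The error integrated over these priors is then at most $C(H/n+\epsilon)$. Let $\epsilon$ decrease slowly with $n$, and let $m$ grow accordingly. The classifier is then Bayes optimal in the limit, on average over these priors. If $H\le\epsilon^{-a}$, the rate is $O(n^{-1/(1+a)})$ for every $a>0$.

## 5 Conclusion

We have shown that the existence of a kernel with the realizability property of the Fisher kernel depends only on the size of the marginal model. A number of features proportional to the entropy suffices for every classification problem whose marginal the model fits, apart from a set of class priors whose minimax size is given by equation 4.6.

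Two limitations remain. The constructions work with a covering of the model, so they are not computationally efficient in general, although their cost is paid before any labels are seen. Also, the lower bound concerns linear approximation by extractors that see only the fitted density and must cope with every accurate fit. Extractors that look at the unlabeled sample again may need less unlabeled data, and we do not claim that the learning curves of section 4.3 are optimal.

## Appendix A: Proof of Lemma 4

Put $c_0=1/512$. Suppose that a set $A$ of $K/2=4d$ indices satisfies $|e\cdot\Pi v_i|\le c_0\eta$ for some unit vector $e$. The polytope $\operatorname{conv}\{\pm\Pi v_i:i\in A\}$ almost surely has full dimension, and its inradius is at most $c_0\eta$. Hence one of its facet hyperplanes is within $c_0\eta$ of the origin.

This hyperplane passes through $2d$ linearly independent points $\pm\Pi v_i$, indexed by a set $B\subset A$, and they determine its unit normal $e_B$. The remaining $2d$ indices of $A$ satisfy $|e_B\cdot\Pi v_i|\le c_0\eta$.

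Fix $A$, $B$, and the signs. Reveal first the vectors indexed by $B$, and then the others one at a time. By $\eta$-independence, each new vector is conditionally gaussian with covariance $\eta_i^2I$, where $\eta_i>\eta$. It therefore satisfies its inequality with conditional probability at most $2c_0/\sqrt{2\pi}\le c_0$.

There are at most $4^K$ choices of $A$, $B$, and the signs. The total probability of failure is at most $4^{8d}c_0^{2d}=4^{-d}\le1/4$. $\square$

## Appendix B: Proof of Theorem 3

Write $p=p_\alpha$, $g=g_\alpha$, $K=k+1$, and $\bar\varphi=\varphi\,\mathbf 1\{|\varphi|\le1/\tau\}$. For any bounded function $\psi$,

$$\|\psi\|_p\le\|\psi\|_q+\tau\sup|\psi|. \tag{B.1}$$

Applying this to $|\bar\varphi|$ bounds the variance:

$$\mathbb E|\hat w-\mathbb E\hat w|^2\le(\sqrt K+1)^2/n\le4K/n.$$

The optimal coefficient vector under $q$ is $w^*=\int g\varphi q\,d\mu$, whereas $\mathbb E\hat w=\int g\bar\varphi p\,d\mu$. For a unit vector $e$, the Cauchy–Schwarz inequality and equation B.1 give

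$$\left|\int g\,e^\top\bar\varphi\,(p-q)\,d\mu\right|\le\tau\big(\|e^\top\bar\varphi\|_p+\|e^\top\bar\varphi\|_q\big)\le3\tau.$$

By the Cauchy–Schwarz and Markov inequalities,

$$\left|\int g\,e^\top(\varphi-\bar\varphi)\,q\,d\mu\right|\le{\Pr}_q(|\varphi|>1/\tau)^{1/2}\le\tau\sqrt K.$$

Thus $|\mathbb E\hat w-w^*|\le4\tau\sqrt K$. By orthogonality,

$$\mathbb E\|\hat w^\top\varphi-g\|_q^2\le\Delta(q,\alpha)^2+4K/n+16K\tau^2.$$

Truncation to $[-1,1]$ does not increase this error. Since $|\hat g-g|\le2$, equation B.1 gives $R(\hat g)\le2\|\hat g-g\|_q^2+8\tau^2$. This proves equation 4.2.

Equation 4.3 follows from theorem 2 and Markov's inequality. For equation 4.4, we may assume $\tau\sqrt H\le1$, because $R\le4$. Then $H\tau^2\le\tau\sqrt H$, and theorem 1 applies. $\square$

## Appendix C: Proof of Theorem 4

We construct a small set of densities that a core model can meet many times, each time in an unpredictable direction. The arithmetic is that of the Barnes–Wall lattices (Barnes & Wall, 1959). A similar use of a small group with many orthogonal moves appears in the short code of Barak et al. (2015).

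Let $M=2^\ell$ and $D=2^j$, where $\ell\ge1$ and $0\le j\le\ell/2$ are integers. The letter $\chi$ ranges over the $M$ Walsh functions $\prod_{l\in A}x_l$ on $\{\pm1\}^\ell$. Let $\Gamma$ be the group of functions generated, under pointwise multiplication, by the functions $e^{2\pi\mathrm i\chi/D}$.

**Lemma 6.** *We have $\log_2|\Gamma|\le jM\exp(-2(\ell/2-j)^2/\ell)$.*

**Proof.** The group $\Gamma$ is isomorphic to the integer span of the Walsh functions, reduced pointwise modulo $D$. This span is also generated by the products $\prod_{l\in A}(1-x_l)$. The values of such a product are divisible by $2^{|A|}$, so its order modulo $D$ is at most $2^{\max(j-|A|,0)}$. Hence $\log_2|\Gamma|\le j\,\#\{A:|A|\le j\}$, and Hoeffding's inequality completes the proof. $\square$

**C.1 The Model.** Let $B\ge1$ be an integer, and assume for now that

$$\beta:=256\lambda\sqrt B\le1,\qquad k+1\le BM/16. \tag{C.1}$$

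Let $\mu$ be the uniform probability on $\{1,\dots,2B\}\times\{\pm1\}^\ell\times\{\pm1,\pm\mathrm i\}$. We call the first coordinate the block. The model consists of all densities

$$q(b,x,\zeta)=1+\frac\beta4\operatorname{Re}\big(\zeta u_b(x)\big), \tag{C.2}$$

where each $u_b$ has the form $\psi(a_1+\mathrm ia_2\chi)$, with $\psi\in\Gamma$, a Walsh function $\chi$, and real numbers satisfying $a_1^2+a_2^2\le4$. These choices may differ between blocks. All the densities lie between $1/2$ and $3/2$. Rounding $(a_1,a_2)$ to an $\epsilon$-net of the disk shows that the entropy at resolution $\epsilon$ is at most

$$2B\big(\log|\Gamma|+\ell+2\log(5/\epsilon)\big). \tag{C.3}$$

**C.2 A Random Core Model.** In each block, independently draw a uniform $\psi\in\Gamma$, a uniform $\chi$, a uniform angle $\vartheta$, and a radius $r$ with $\log r$ uniform on $[\log\frac14,0]$. An independent fair coin makes the block *static* or *moving*:

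$$u(\alpha)=r\psi\quad\text{(static)},\qquad u(\alpha)=r\psi e^{\mathrm i\vartheta\chi}(1+\mathrm i\alpha\chi)\quad\text{(moving)}.$$

Both expressions are affine in $\alpha$ and have the required form for $\alpha\in[0,1]$. They therefore define a core model $p_\alpha$ contained in $\mathcal Q$.

Fix $\alpha\in[1/4,3/4]$. We have $1+\mathrm i\alpha\chi=\sqrt{1+\alpha^2}\,e^{\mathrm i\chi\arctan\alpha}$. Round the total angle $\vartheta+\arctan\alpha$ to the nearest multiple of $2\pi/D$, and absorb the corresponding element of $\Gamma$ into $\psi$. A moving block then takes the form

$$u(\alpha)=r'\psi'e^{\mathrm i\theta\chi},\qquad r'=r\sqrt{1+\alpha^2}.$$

Here $r',\psi',\theta,\chi$ are independent, $\psi'$ is uniform on $\Gamma$, and $\theta$ is uniform on $[-\pi/D,\pi/D]$. For a static block, put $r'=r$, $\psi'=\psi$, and $\theta=0$. Let

$$\theta_0=\min\left\{\frac1{20BD},\ \frac\epsilon{256\lambda}\right\},\qquad \xi=\frac{D\theta_0}\pi.$$

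Call a block *flat* if $r'\in[1/2,1]$ and $|\theta|\le\theta_0$, and let $\mathcal F$ be the set of flat blocks. Define the fit $q\in\mathcal Q$ by setting $\theta=0$ in the flat blocks of $p_\alpha$.

For both types of block, the event $r'\in[1/2,1]$ has probability $1/2$, and the conditional law of $(r',\psi')$ is the same. Hence, given $(q,\mathcal F)$, the flat blocks are moving independently with probability $\xi/(1+\xi)$, and their Walsh functions are uniform.

Since $\mathbb E|\mathcal F|\ge B/2$ and $|\mathcal F|\le2B$, we have $|\mathcal F|\ge B/4$ with probability at least $1/8$. Let $\mathcal A$ be the event that this holds and that exactly one flat block is moving. Given $\mathcal F$, the latter has probability $|\mathcal F|\xi(1+\xi)^{-|\mathcal F|}$. As $B\xi\le1$, we obtain

$$\Pr(\mathcal A)\ge cB\xi\ge c\min\{1,BD\epsilon/\lambda\}. \tag{C.4}$$

Given $(q,\mathcal F)$ and $\mathcal A$, the moving flat block $b^*$ and its Walsh function $\chi^*$ are uniform among $|\mathcal F|M$ possibilities. The densities $q$ and $p_\alpha$ differ only on $b^*$, and there by at most $\beta\theta_0/4$. Thus $h(q,p_\alpha)\le\beta\theta_0/\sqrt B\le\epsilon$.

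**C.3 The Gap.** We work on $\mathcal A$. Put $v=p_+-p_-$ and $V=\{q(w^\top f_q+w_0):w,w_0\}$. The subspace $V$ is determined by $q$ and has dimension at most $k+1$. Since $g_\alpha=2\alpha-1+2\alpha(1-\alpha)v/p_\alpha$ and $q\le3/2$,

$$\Delta(q,\alpha)\ge\tfrac14\operatorname{dist}(vq/p_\alpha,V). \tag{C.5}$$

Moreover, $|v|\le\beta/4$ and $|q/p_\alpha-1|\le\theta_0/2$, with $q=p_\alpha$ outside $b^*$. Therefore $\|vq/p_\alpha-v\|\le\beta\theta_0/(8\sqrt B)$.

The average over $\zeta$ of $\operatorname{Re}(\zeta z)\operatorname{Re}(\zeta z')$ is $\frac12\operatorname{Re}(z\bar z')$. It follows that the functions

$$e_{b,\chi}=2\sqrt B\,\mathbf 1_b\operatorname{Re}(\mathrm i\zeta\psi'_b\chi),\qquad b\in\mathcal F,$$

are orthonormal, and that they are orthogonal to each $\mathbf 1_b\operatorname{Re}(\zeta\psi'_b)$. Let $\mathsf P$ be the projection onto their span.

The function $v=\partial_\alpha p_\alpha$ vanishes on the static blocks. On $b^*$,

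$$\partial_\alpha u=\frac{r'\psi'}{1+\alpha^2}\Big[(\alpha\cos\theta-\sin\theta)+\mathrm i\chi^*(\cos\theta+\alpha\sin\theta)\Big].$$

Since $r'\ge1/2$ and $|\theta|\le1/20$, the coefficient of $\mathrm i\psi'\chi^*$ is at least $1/4$. Hence $\mathsf Pv$ is a multiple of $e_{b^*,\chi^*}$ with norm at least $\beta/(32\sqrt B)$.

The squared norms of the projections of the $e_{b,\chi}$ onto $\mathsf PV$ sum to at most $k+1$. By equation C.1, there are at least $4(k+1)$ of these vectors, so at least half of them have distance at least $1/\sqrt2$ from $\mathsf PV$. With conditional probability at least $1/2$, we therefore have

$$\Delta(q,\alpha)\ge\frac{\beta}{4\sqrt B}\left(\frac1{32\sqrt2}-\frac1{160}\right)>\frac\beta{256\sqrt B}=\lambda.$$

Now integrate over $\alpha\in[1/4,3/4]$. By equation C.4 and Fubini's theorem, some fixed core model satisfies

$$\operatorname{meas}\{\alpha:\Delta_\epsilon(\alpha)>\lambda\}\ge c\min\{1,BD\epsilon/\lambda\}. \tag{C.6}$$

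**C.4 Choice of Parameters.** For a large absolute constant $C_0$, take

$$B=\left\lfloor\min\left\{(256\lambda)^{-2},\ \frac H{C_0L}\right\}\right\rfloor.$$

The hypotheses of the theorem ensure that $B\ge1$. Let $M=2^\ell$ be the least power of two with $BM\ge32HL$. Then equation C.1 holds, $BM<64HL$, and $\ell\le CL$. Put

$$j=\max\Big\{0,\ \Big\lfloor\ell/2-\sqrt{\ell\log(256\ell L)}\Big\rfloor\Big\}.$$

Lemma 6 gives $\log|\Gamma|\le M/(256L)$, so the first term in equation C.3 is at most $H/2$. The other terms sum to at most $H/2$ when $C_0$ is large. The model therefore has the required entropy.

Finally, $D\ge\max\{1,\sqrt{H/B}/\Lambda\}$. If the minimum defining $B$ is attained by its first entry, then $BD\ge c\sqrt H/(\Lambda\lambda)$. Otherwise, $BD\ge cH/L$. In either case, equation C.6 implies equation 4.5. $\square$

**Remark.** Exponentially many features do not remove the exceptional priors. Taking $B=D=1$, $\lambda=1/256$, and $\ell=\lfloor H/4\rfloor$ in equation C.6 shows that $e^{cH}$ features still leave a constant gap on a set of priors of measure at least $c\epsilon$.

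**Remark.** The number of features in theorems 1 and 2 is optimal up to a factor of order $\log(1/\epsilon)$. Consider the densities $1+\zeta u_l/2$ on $\{1,\dots,d\}\times\{\pm1\}$, with $u\in[-1,1]^d$. Their entropy is at most $d\log(2/\epsilon)$. Let $u(\alpha)=a+\alpha a'$, with $a$ uniform on $[-3/4,3/4]^d$ and $a'$ independently uniform on $\{\pm1/4\}^d$. Given $u(\alpha)$, the signs of $a'_l$ remain independent and uniform on the coordinates with $|u_l|\le1/2$, whose expected number is $2d/3$. For the exact fit $q=p_\alpha$, this gives

$$\mathbb E\operatorname{dist}(v,V)^2\ge\frac{2d/3-k-1}{64d}.$$

If $k+1\le d/2$, equation C.5 shows that some core model has $\int_0^1\Delta_\tau(\alpha)^2d\alpha\ge c$ for every $\tau$.
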